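# How much of the network must an experiment see? Minimax direct effect estimation from $k$ interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under anonymous interference, the variance of standard estimators of the average direct effect contains a term generated by the exposure graph. Park and Wager showed that this term depends on the graph only through its large-scale geometry. We ask how much of the graph one must observe in order to remove it. An experimenter may adaptively ask $k$ of the $n$ units for their neighbor lists, and may then use any design and any estimator. For graphs with minimum degree at least $d$, where $\sqrt{n\log n}\ll d\ll n$, we show that the minimax mean squared error at treatment probability $1/2$ is asymptotically
$$\frac{4\sigma^2}{n}+\frac{\Delta^2}{4d\,(1+\sqrt k)^2}$$
for every $k$. Here $\sigma^2$ bounds the outcome variance and $\Delta$ bounds the interaction between treatment and spillover. On dense and sparse graphs alike, the no-interference risk is attainable if and only if $kd/n\to\infty$, and we find the sharp constant in the rate of approach. The upper bounds come from interviewing at random and balancing treatment over the reported neighborhoods. On dense graphs, this design makes Neyman's confidence interval valid once $k\to\infty$, however slowly.

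## 1 Introduction

When outcomes depend on the fraction of treated neighbors, chance imbalances in a randomized experiment move the exposures of many units together. If treated and control units respond differently to their exposures, this common movement looks like a direct effect. It adds a first-order term to the variance of the Horvitz–Thompson (HT) and Hájek estimators (Li and Wager, 2022). The term involves unobserved derivatives of the potential outcomes, and the usual standard errors omit it.

Park and Wager (2026) showed that, along a convergent sequence of deterministic populations, this term is a functional of the limit of the population. Graph limits are also the objects that can be learned from small samples of a graph. This suggests that an experimenter might eliminate the term while seeing almost none of the network.

In this paper, we determine how much must be seen. We measure network information in *interviews*, each of which reveals one unit's neighbors, and we optimize jointly over the survey, the design and the estimator. On sparse graphs with sufficiently large degrees, we find the exact asymptotic minimax risk for every number of interviews. A single interview before randomization divides the worst-case risk by four. In contrast, a complete census taken after Bernoulli randomization does not reduce it to first order. On dense graphs, a number of interviews that does not grow with $n$ brings the risk within any fixed relative tolerance of its no-interference value.

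### 1.1 Related Work

Fan, Leng and Wu (2025) show that the interference term survives regression adjustment. They estimate it when the observed graph is drawn from a sparse low-rank graphon. On fixed graphs, Lu, Li and Liu (2024) give conservative inference under an additive outcome model, and Yu, Zhao and Liu (2026) need an additional condition for direct effects on dense networks. Park and Wager leave feasible inference under Bernoulli assignment open. We obtain valid intervals by changing the design instead.

Designs that exploit a known network include those of Jagadeesan, Pillai and Volfovsky (2020) and Thiyageswaran et al. (2026). Closest to ours, Cai, Zhang and Airoldi (2024) steer the exposures of an independent set toward a target and estimate from those units. We steer the exposures of a few random units and estimate from everyone. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk over designs and estimators for a known graph. Reeves et al. (2024) design experiments from partial network data using a network model, and Eckles et al. (2022) study the query cost of influence maximization. We know of no earlier minimax analysis of direct effects in which the network survey is part of the procedure.

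Our tools are largely borrowed. Sampling a few neighborhoods is standard in property testing (Goldreich, Goldwasser and Ron, 1998) and matrix approximation (Frieze, Kannan and Vempala, 2004). Our assignment rule is a version of the self-balancing walk (Alweiss, Liu and Sawhney, 2021; Arbour et al., 2022), and ridge-type bounds for designs go back to Harshaw et al. (2024). The factor $(1+\sqrt k)^{-2}$ comes from the minimax binomial estimator of Hodges and Lehmann (1950). One lower bound follows the van Trees argument (Gill and Levit, 1995).

## 2 Model and Preliminaries

### 2.1 Problem Setting

A population consists of a simple undirected graph $G$ on $[n]$, with degrees $d_j$, and functions $f_j:\{0,1\}\times[0,1]\to\mathbb R$. Let $P_{ji}=G_{ji}/d_j$. Under assignment $W\in\{0,1\}^n$, unit $j$ has exposure $R_j=(PW)_j$ and outcome $Y_j=f_j(W_j,R_j)$. Fix $\pi\in(0,1)$. Whatever design is used, the estimand is
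$$\bar\tau=\frac1n\sum_j\mathbb E_{\mathrm{Ber}(\pi)}\big[f_j(1,R_j)-f_j(0,R_j)\big].$$
With $\xi=W-\pi\mathbf 1$, the HT estimator is $\hat\tau^{\rm HT}=\sum_j\xi_jY_j/\{n\pi(1-\pi)\}$. The Hájek estimator is the difference in group means.

For $v\in\mathbb R^n$, write $\bar v$ for its mean, $v^\circ=v-\bar v\mathbf 1$, and $\operatorname{Var}_n(v)=\|v^\circ\|^2/n$. Let $a_j(w)=f_j(w,\pi)$ and $a_j'(w)=f_j'(w,\pi)$, with derivatives taken in the exposure. Set
$$r_j=\frac{a_j(1)}{\pi}+\frac{a_j(0)}{1-\pi},\qquad \delta_j=a_j'(1)-a_j'(0),\qquad q=P^\top\delta .$$
The leading error of the HT estimator is $(r+q)^\top\xi/n$. The vectors $r$ and $q$ are the finite versions of $\mathcal R$ and $\mathcal Q$ in Park and Wager's central limit theorem, and $q$ is the interference term.

**Definition 1 (Population class).** Fix $\sigma,\Delta>0$ and $C\ge\Delta$. Given an integer $d=d_n$, the class $\mathcal P_n$ consists of the populations satisfying
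$$\min_jd_j\ge d,\qquad \operatorname{Var}_n(a(w))\le\sigma^2,\qquad \|\delta\|^2\le n\Delta^2,$$
along with $|\bar a(w)|\le C$, $\|a'(w)\|^2\le nC^2$ and $|f_j''|\le C$, for all $w$ and $j$.

For suitable constants, this class allows all the uniformly bounded outcome functions of Park and Wager. No convergence is assumed.

### 2.2 Interviews and Minimax Risk

**Definition 2 (Procedure).** A procedure with $k$ interviews has three steps, each of which may be randomized.

1. It selects up to $k$ units one at a time, using earlier answers if it wishes, and learns the neighbor list of each.
2. It chooses $W$ from any distribution determined by the answers.
3. It observes all outcomes and reports an estimate $\hat\tau$.

We write $\mathfrak R_n(k)=\inf\sup_{\mathcal P_n}\mathbb E(\hat\tau-\bar\tau)^2$, where the infimum is over all such procedures.

The number $k$ may depend on $n$. We write $\rho=d/n$ and assume the following throughout.

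**Condition 1 (Degrees).** We have $d^2/(n\log n)\to\infty$ and $\limsup\rho<1$.

We also use the notation
$$k_*=\big\lfloor\sqrt{n/\log n}\big\rfloor,\qquad \omega^2=\frac1n+\frac1{d(k+1)}.$$
Condition 1 gives $k_*\rho\to\infty$ and $k_*=o(d)$.

## 3 Minimax Theorems

Our main result determines the risk on sparse graphs.

**Theorem 1.** *Let $\pi=1/2$ and $\rho\to0$. For every sequence $k\ge0$,*
$$\mathfrak R_n(k)=(1+o(1))\left\{\frac{4\sigma^2}{n}+\frac{\Delta^2}{4d(1+\sqrt k)^2}\right\}.$$

The next result covers dense graphs as well.

**Theorem 2.** *Let $\pi=1/2$.*

*(a) For every sequence $k\ge0$,*
$$(1-o(1))\left\{4\sigma^2+\frac{(1-\sqrt\rho)^2\Delta^2}{4\rho(1+\sqrt k)^2}\right\}\le n\,\mathfrak R_n(k)\le(1+o(1))\left\{4\sigma^2+\frac{(1-\rho)\Delta^2}{4\rho k}\right\},$$
*where the right side is infinite for $k=0$. In particular, $n\mathfrak R_n(k)\to4\sigma^2$ if and only if $k\rho\to\infty$.*

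*(b) Suppose $\rho\to\rho_0\in[0,1)$. There is a constant $K_0=K_0(\rho_0,\sigma,\Delta)$ such that, if $k\rho\to\kappa\in[K_0,\infty)$, then*
$$\liminf_{n\to\infty} n\,\mathfrak R_n(k)\ge4\sigma^2+(1-K_0\kappa^{-1/3})\frac{(1-\rho_0)\Delta^2}{4\kappa}.$$
*This remains true if all degrees are required to lie between $d$ and $(1+2/\log n)d$.*

On a $d$-regular graph, $k\rho$ is the number of reported ties per member of the population. Theorem 2 says that the excess risk is asymptotic to $(1-\rho_0)\Delta^2/(4\kappa n)$ as this number grows. By part (b), the difficulty does not come from unequal degrees.

The timing of the survey matters.

**Proposition 3.** *Let $\pi=1/2$ and let $W$ be Bernoulli. Every estimator, even one that knows $G$, has worst-case risk over $\mathcal P_n$ at least*
$$(1-o(1))\left\{\frac{4\sigma^2}{n}+\frac{(1-\rho)\Delta^2}{4d}\right\}.$$

### 3.1 Proof Sketch

The vector $q$ is the average of the $n$ vectors $z_j=n\delta_jP_{j\cdot}^\top$. Interviewing $j$ reveals $z_j$ up to the unknown scalar $\delta_j$. The span of $k$ random neighborhoods therefore contains an unbiased estimate of $q$. We cannot compute that estimate, but a design that balances the whole span balances it too. The design also balances its Hodges–Lehmann shrinkage, which accounts for the constant in Theorem 1.

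For the lower bounds, we give each unit a hidden propensity to be someone's neighbor. An interview gives one Bernoulli observation of each other unit's propensity, however the respondent was chosen. The remaining uncertainty shifts all treatment contrasts by a common amount, which is confounded with the direct effect. The main step is to show that the $n$ outcomes do not resolve this confounding. Full proofs are in the Appendix.

## 4 Balancing on Sampled Neighborhoods

We now describe the procedure behind the upper bounds, for any $\pi\in(0,1)$. It never needs more than $k_*$ interviews, so we take $k\le k_*$ in this section.

**Definition 3 (Interview design).** Draw $j_1,\dots,j_k$ independently and uniformly from $[n]$ and interview them. Give unit $i$ the covariate vector
$$x_i=\big(1,\ dP_{j_1i},\ \dots,\ dP_{j_ki}\big)\in[0,1]^{k+1}.$$
Let $c=d^{1/2}(n\log n)^{1/4}$. For $i=1,\dots,n$ in order, treat unit $i$ with probability
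$$p_i=\pi-\frac1c\sum_{j<i}x_i^\top x_j\,\xi_j,$$
clipped to $[0,1]$.

**Theorem 4.** *Let $\Gamma=n^{-1}\sum_j\delta_j^2(n/d_j-1)$. Under the interview design, uniformly over $\mathcal P_n$,*
$$n\,\mathbb E(\hat\tau^{\rm HT}-\bar\tau)^2\le\pi(1-\pi)\min\left\{\operatorname{Var}_n(r)+\frac\Gamma k,\ \Big(\sqrt{\operatorname{Var}_n(r)}+\frac{\sqrt\Gamma}{1+\sqrt k}\Big)^2\right\}+o(n\omega^2).$$
*The first entry of the minimum is omitted when $k=0$.*

Once $k\rho\to\infty$, the analysis of the experiment can ignore the network.

**Corollary 5.** *Consider populations in $\mathcal P_n$ with $|f_j|,|f_j'|\le C$, and suppose that*
$$V_n=\frac{\operatorname{Var}_n(a(1))}{\pi}+\frac{\operatorname{Var}_n(a(0))}{1-\pi}$$
*is bounded away from zero. Let $\hat V=\hat s_1^2/\pi+\hat s_0^2/(1-\pi)$, where $\hat s_w^2$ is the sample variance of the outcomes in arm $w$. If $k\rho\to\infty$, then under the interview design the interval $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$. This holds for both the HT and Hájek estimators.*

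### 4.1 Interviews and Graph Limits

For a convergent dense population, the limit gives a finer bound. Recall Park and Wager's definition at scale one. The functions $f_j$ and their derivatives are uniformly bounded. After a common relabeling, $G_n\to\mathcal L$ in cut norm, and the step function $j\mapsto f_j(w,x)$ converges in $L^1$ to $\ell(\cdot,w,x)$ for each $(w,x)$. Write
$$\lambda(v)=\int_0^1\mathcal L(u,v)\,du,\qquad\delta(v)=\ell'(v,1,\pi)-\ell'(v,0,\pi),$$
and let $\mathcal R=\ell(U,1,\pi)/\pi+\ell(U,0,\pi)/(1-\pi)$ for uniform $U$.

**Proposition 6.** *Suppose that $\liminf\rho>0$ and that populations in $\mathcal P_n$ converge to $(\mathcal L,\ell)$ at scale one. Under the interview design, as $k\to\infty$,*
$$\limsup_{n\to\infty}n\,\mathbb E(\hat\tau^{\rm HT}-\bar\tau)^2\le\pi(1-\pi)\left\{\operatorname{Var}(\mathcal R)+\frac{J+o(1)}k\right\},$$
*where*
$$J=\iint\frac{\delta(v)^2\,\mathcal L(u,v)\{1-\mathcal L(u,v)\}}{\lambda(v)^2}\,du\,dv.$$

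Under Bernoulli assignment, the limiting variance is governed by averages of $\mathcal L$. Under the interview design, the leading term in the bound on the excess is governed by the edge variance $\mathcal L(1-\mathcal L)$. For rule-based limits taking values in $\{0,1\}$, the excess is at most $o(1/k)$.

## 5 Discussion

The worst-case cost of interference for direct effect estimation is set by the number of ties observed before randomization. Random interviews are asymptotically optimal, so link tracing and other adaptive surveys cannot improve the constants in Theorem 1 or the leading constant in Theorem 2(b).

Several questions remain. When both the density and $k$ are fixed, our bounds give the order of the excess risk but not its exact value. Our lower bounds concern $\pi=1/2$ and neighbor-list interviews only. Finally, we do not treat degrees below $\sqrt n$. There, balancing neighborhoods can create a bias of order $1/d$, which exceeds the standard error.

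## References

- Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- Arbour, D., Dimmery, D., Mai, T. and Rao, A. (2022). Online balanced experimental design. arXiv:2203.02025.
- Cai, C., Zhang, X. and Airoldi, E. M. (2024). Independent-set design of experiments for estimating treatment and spillover effects under network interference. arXiv:2312.04026.
- Eckles, D., Esfandiari, H., Mossel, E. and Rahimian, M. A. (2022). Seeding with costly network information. *Operations Research*.
- Fan, X., Leng, C. and Wu, W. (2025). Causal inference under interference: regression adjustment and optimality. arXiv:2502.06008.
- Frieze, A., Kannan, R. and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli*.
- Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *J. ACM*.
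- Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*.
- Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.*
- Jagadeesan, R., Pillai, N. and Volfovsky, A. (2020). Designs for estimating the treatment effect in networks with interference. *Ann. Statist.*
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*
- Lu, X., Li, H. and Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205.
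- Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
- Reeves, S. W., Lubold, S., Chandrasekhar, A. G. and McCormick, T. H. (2024). Model-based inference and experimental design for interference using partial network data. Preprint.
- Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L. and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.
- Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

## Appendix A. A Technical Lemma for the Design

Condition on the interviews. Let $X$ have rows $x_i^\top$, and define
$$L_{ij}=\frac{x_i^\top x_j}{c}1_{j<i},\qquad M=(I+L)^{-1},\qquad e_i=W_i-p_i,\qquad\phi=\frac{k+1}{c}.$$
The $e_i$ are martingale differences. Condition 1 gives $\sqrt{n\log n}\ll c\ll d$, so $\phi\log n\to0$.

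**Lemma 7.** *For large $n$, the following hold.*

*(a) $\|M^\top v\|^2\le(1-\phi)^{-1}\|v-X\beta\|^2+c\|\beta\|^2$ for all $v$ and $\beta$.*

*(b) Every row and column of $M-I$ has squared norm at most $2\phi$, and $\|M-I\|_F^2\le2(n+kd)/c$.*

*(c) With probability at least $1-2n^{-11}$, we have $\xi=Me$ and $\max_i|p_i-\pi|\le\sqrt{12\phi\log n}$.*

*Proof.* Let $D=\operatorname{diag}(\|x_i\|^2/c)$. Then $D\preceq\phi I$ and $\operatorname{tr}D\le(n+kd)/c$. For $z=My$,
$$\|y\|^2=\|z+Lz\|^2\ge\|z\|^2+2z^\top Lz=z^\top(I-D)z+\|X^\top z\|^2/c.$$
Part (a) follows by applying Cauchy–Schwarz to $v^\top My=(v-X\beta)^\top z+\beta^\top X^\top z$.

The same display gives $\|(I-D)^{1/2}M\|_{\rm op}\le1$. Thus row $i$ of $M$ has squared norm at most $(1-D_{ii})^{-1}\le1+2D_{ii}$, and every column has squared norm at most $1+2\phi$. Since $M$ has unit diagonal, (b) follows.

By (b) and the Azuma–Hoeffding inequality, all coordinates of $(M-I)e$ are at most $\sqrt{12\phi\log n}$ in absolute value with the stated probability. Work on this event, and note that $-LMe=(M-I)e$. If $\xi_j=(Me)_j$ for all $j<i$, then no clipping occurs at step $i$ and $p_i=\pi+((M-I)e)_i$. Hence $\xi_i=(Me)_i$, and (c) follows by induction. ∎

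## Appendix B. Upper Bounds

### B.1 Linearization

**Lemma 8.** *Uniformly over $\mathcal P_n$,*
$$\mathbb E\big\{n(\hat\tau^{\rm HT}-\bar\tau)-(r+q)^\top Me\big\}^2=o(n).$$

*Proof.* Every function $g$ on $\{0,1\}$ satisfies
$$\frac{\xi_jg(W_j)}{\pi(1-\pi)}=g(1)-g(0)+\xi_j\left\{\frac{g(1)}\pi+\frac{g(0)}{1-\pi}\right\}.$$
Expand $Y_j=a_j(W_j)+a_j'(W_j)(P\xi)_j+O((P\xi)_j^2)$ and apply this identity to $a_j$ and $a_j'$. Since $\bar\tau=\bar a(1)-\bar a(0)+O(1/d)$, we obtain
$$n(\hat\tau^{\rm HT}-\bar\tau)=(r+q)^\top\xi+\xi^\top A\xi+O\big(\|P\xi\|^2+n/d\big),$$
where $A_{ji}=\{a_j'(1)/\pi+a_j'(0)/(1-\pi)\}P_{ji}$. The matrix $A$ has zero diagonal and $\|A\|_F^2=O(n/d)$.

We always have $\hat\tau^{\rm HT}-\bar\tau=O(1)$ and $|(r+q)^\top Me|=O(n^{3/2})$. So the exceptional event in Lemma 7(c) is negligible, and we may replace $\xi$ by $Me$.

Each row of $PM$ has squared norm $O(1/d)$. Azuma–Hoeffding then gives $\mathbb E(PMe)_j^4=O(d^{-2})$. By Minkowski's inequality, $\mathbb E\|PMe\|^4=O(n^2/d^2)=o(n)$.

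Next let $B=M^\top AM$. The off-diagonal part of $e^\top Be$ is a sum of martingale differences, with second moment at most $2\|B\|_F^2=O(n/d)$. For the diagonal part, write $B=A+(M-I)^\top AM+A(M-I)$. Since $A_{ii}=0$, Cauchy–Schwarz gives
$$\Big(\sum_i|B_{ii}|\Big)^2\le9\|A\|_F^2\|M-I\|_F^2=n\cdot O\Big(\frac n{dc}+\frac kc\Big)=o(n).\qquad∎$$

By Lemma 7(c), $\mathbb E[e_i^2\mid X]\le\pi(1-\pi)+o(1)$ uniformly in $i$. Combining this with Lemma 7(a), for any fixed $v$ and any $\beta$ depending on the population and the interviews,
$$\mathbb E(v^\top Me)^2\le(1+o(1))\,\pi(1-\pi)\,\mathbb E\big\{\|v-X\beta\|^2+c\|\beta\|^2\big\}.\tag{1}$$

### B.2 Proofs for Section 4

*Proof of Theorem 4.* Let $z_j=n\delta_jP_{j\cdot}^\top$. Then $z_j^\circ=z_j-\delta_j\mathbf 1$, and
$$\frac1n\sum_jz_j^\circ=q^\circ,\qquad\frac1n\sum_j\|z_j^\circ\|^2=n\Gamma .$$
In particular $\|q^\circ\|^2\le n\Gamma$. The vector $z_{j_l}$ is $n\delta_{j_l}/d$ times a column of $X$. So for $k\ge1$ and $t\in[0,1]$ we can choose $\beta$ with
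$$X\beta=(\bar r+\bar\delta)\mathbf 1+\frac tk\sum_{l=1}^kz_{j_l}^\circ,\qquad\mathbb E\|\beta\|^2=O\Big(1+\frac{n^2}{kd^2}\Big).$$
Since $c=o(d)$, we have $c\,\mathbb E\|\beta\|^2=o(n^2\omega^2)$. Also $\bar q=\bar\delta$, so independence of the interviews gives
$$\mathbb E\|r+q-X\beta\|^2=\|r^\circ+(1-t)q^\circ\|^2+\frac{t^2}k\big(n\Gamma-\|q^\circ\|^2\big).\tag{2}$$
At $t=1$, this is at most $\|r^\circ\|^2+n\Gamma/k$. At $t=\sqrt k/(1+\sqrt k)$, the terms in $\|q^\circ\|^2$ cancel and (2) equals
$$\|r^\circ\|^2+\frac{2\langle r^\circ,q^\circ\rangle}{1+\sqrt k}+\frac{n\Gamma}{(1+\sqrt k)^2}\le\Big(\|r^\circ\|+\frac{\sqrt{n\Gamma}}{1+\sqrt k}\Big)^2.$$
For $k=0$, the choice $X\beta=(\bar r+\bar\delta)\mathbf 1$ gives this last bound directly. The last bound is $O(n^2\omega^2)$, so (1) and Lemma 8 finish the proof. ∎

*Proof of Corollary 5.* Apply (1) and (2) with $t=1$ and with $r$ replaced by $\bar r\mathbf 1$. Since $k\rho\to\infty$, this gives $(\bar r\mathbf 1+q)^\top Me=o_p(\sqrt n)$. By Lemma 8,
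$$\sqrt n(\hat\tau^{\rm HT}-\bar\tau)=n^{-1/2}(M^\top r^\circ)^\top e+o_p(1).$$
Lemma 7(b) and the boundedness of $r$ give $\max_i|(M^\top r^\circ)_i|=o(\sqrt n)$. By Lemma 7(c), the conditional variances of the summands add up to $\pi(1-\pi)\|M^\top r^\circ\|^2/n+o_p(1)$. The main term is determined by the interviews. By Lemma 7(a), it is at most
$$\pi(1-\pi)\operatorname{Var}_n(r)+o(1)=V_n-\operatorname{Var}_n(a(1)-a(0))+o(1).$$
These bounds are uniform in the interviews. The martingale central limit theorem, applied conditionally and along subsequences, gives the claimed coverage with $V_n$ in place of $\hat V$.

Lemma 7 gives $g^\top\xi/n=o_p(1)$ for every deterministic $g$ with bounded entries. Also $n^{-1}\sum_j\{Y_j-a_j(W_j)\}^2=O_p(1/d)$. Hence $\hat V-V_n=o_p(1)$. Finally, $\mathbf 1$ is a column of $X$, so $\mathbf 1^\top\xi=O_p(\sqrt c)=o_p(\sqrt n)$. The HT and Hájek estimators therefore differ by $o_p(n^{-1/2})$. ∎

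*Proof of Proposition 6.* Use the labeling under which the populations converge, and regard arrays as step functions. Cut convergence gives $d_j/n\to\lambda$ in $L^1$. Difference quotients and the bound on $f_j''$ give $\delta_j\to\delta$ in $L^1$. So the bounded arrays $(z_j)_i$ converge weakly in $L^2$ to $z(u,v)=\delta(v)\mathcal L(u,v)/\lambda(v)$, while
$$\frac1{n^2}\sum_j\|z_j\|^2\to\int\frac{\delta(v)^2}{\lambda(v)}\,dv.$$

Split $[n]$ into $m$ consecutive blocks whose sizes differ by at most one. Let $\bar z_g$ be the mean of $z_j$ over block $g$, and let $w_g$ be the block mean of $\|z_j-\bar z_g\|^2/n$. Let $\Pi_m$ average the variable $v$ over $m$ equal intervals. Weak lower semicontinuity of the norm gives
$$\limsup_n\frac1m\sum_gw_g\le J_m:=\int\frac{\delta^2}\lambda-\|\Pi_mz\|_{L^2}^2,$$
and $J_m\to J$ as $m\to\infty$.

Let $N_g$ count the interviews in block $g$. If every $N_g$ is positive, let $\hat q$ be the post-stratified mean of the $z_{j_l}$. Otherwise let $\hat q=0$. We can write $\bar r\mathbf 1+\hat q=X\beta$ with $\beta$ bounded.

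Given positive counts, $\hat q$ is unbiased for $q$. The conditional mean of $\|r+q-X\beta\|^2/n$ is then
$$\operatorname{Var}_n(r)+\sum_g\frac{w_g}{m^2N_g}+o(1).$$
As $n\to\infty$, each $N_g$ converges in law to $\mathrm{Bin}(k,1/m)$. For this law, $k\,\mathbb E[N_g^{-1};N_g>0]\to m$ and $k\,\mathbb P(N_g=0)\to0$ as $k\to\infty$. Since $\operatorname{Var}_n(r)\to\operatorname{Var}(\mathcal R)$, Lemma 8 and (1) give the claim with $J_m$ in place of $J$. Now let $m\to\infty$. ∎

*Upper bounds in Theorems 1 and 2.* At $\pi=1/2$, we have $\operatorname{Var}_n(r)\le16\sigma^2$ and $\Gamma\le\Delta^2(1-\rho)/\rho$. Use $\min(k,k_*)$ interviews, which costs only $o(1)$ because $k_*\rho\to\infty$. The first entry in Theorem 4 gives Theorem 2(a).

For Theorem 1, pass to a subsequence on which $k$ diverges or is bounded. In the former case, use the first entry. In the latter case, use the second entry and note that $1/\rho\to\infty$. ∎

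## Appendix C. Lower Bounds

Throughout this appendix, $\pi=1/2$, so $\xi_i=\pm1/2$ under every design. We put $\gamma=1/\log n$.

### C.1 A Location Bound

**Lemma 9.** *Let $\omega>0$, and let $\tau$ be uniform on $[-K\omega,K\omega]$. Let $\zeta$ be independent of $\tau$, with $\mathbb E\zeta=0$ and $\mathbb E\zeta^4\le C_1\omega^4$. For large $K$, every function $g$ satisfies*
$$\mathbb E\{g(\tau+\zeta)-\tau\}^2\ge\mathbb E\zeta^2-O(K^{-1/2})\,\omega^2,$$
*with a constant depending only on $C_1$.*

*Proof.* Let $\mathcal A=\{|\zeta|\le\sqrt K\omega\}$. Change variables to $x=\tau+\zeta$, and restrict to $\mathcal A$ and to $|x|\le(K-\sqrt K)\omega$. The risk is at least $(1-K^{-1/2})$ times
$$\min_y\mathbb E[(\zeta-y)^2;\mathcal A]=\mathbb E[\zeta^2;\mathcal A]-\frac{\mathbb E[\zeta;\mathcal A]^2}{\mathbb P(\mathcal A)}.$$
The moment assumptions give $\mathbb E[\zeta^2;\mathcal A^c]\le C_1\omega^2/K$, $|\mathbb E[\zeta;\mathcal A]|\le C_1\omega K^{-3/2}$ and $\mathbb P(\mathcal A^c)\le C_1K^{-2}$. ∎

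### C.2 Reduction to a Gaussian Experiment

Let $k\le k_*$. Both of our priors have the following form. Fix $u\in\{-1,0,1\}^n$ and a symmetric array $p^0$. Put $\mathcal O=\{j:u_j\ne0\}$, and assume that $\nu=|\mathcal O|/n$ is bounded away from zero. Draw independent $\theta_i\in[-1,1]$, and then draw edges independently with probabilities
$$p_{ij}=p^0_{ij}+u_j\theta_i+u_i\theta_j.$$

Set
$$s^2=\frac{(1-\gamma)\sigma^2}{\nu},\qquad b=\frac{\Delta}{(1+2\gamma)\sqrt\nu}.$$
Independently, draw $\varepsilon_j\sim N(0,s^2)$ and a variable $\tau$ supported on $[-K\omega,K\omega]$, where $K$ is fixed. Let $f_j=0$ for $j\notin\mathcal O$. For $j\in\mathcal O$, let
$$f_j(w,x)=\varepsilon_j+\big(w-\tfrac12\big)\Big\{\tau+bu_j\frac{d_j}d\big(x-\tfrac12\big)\Big\}.\tag{3}$$
Then $\bar\tau=\nu\tau$. For each prior we will check that, with probability tending to one,
$$\min_jd_j\ge d,\qquad\max_{j\in\mathcal O}d_j\le(1+2\gamma)d,\qquad\max_{j\in\mathcal O}\sum_{i\ne j}p_{ij}\le2d.\tag{4}$$
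The degree bounds give $\|\delta\|^2\le n\Delta^2$. Moreover $\omega=o(\gamma)$, and $n^{-1}\sum_{\mathcal O}\varepsilon_j^2=(1-\gamma)\sigma^2+O_p(n^{-1/2})$. So the population lies in $\mathcal P_n$ with probability tending to one.

Fix a procedure. We may grant it extra interviews, up to a total of $2k$. Let $\mathcal I$ be the interviewed set and $\mathcal U$ its complement. Let $\mathcal G$ be generated by the procedure's random seed, the answers and $(\theta_l)_{l\in\mathcal I}$. In particular, $W$ is $\mathcal G$-measurable.

Given the seed, the likelihood of the answers is the product of the Bernoulli likelihoods of the pairs meeting $\mathcal I$. Adaptive selection only contributes an indicator that does not involve $\theta$. Therefore:

- Given $\mathcal G$, the $\theta_i$ with $i\in\mathcal U$ are independent. Each has its prior law reweighted by $\prod_{l\in\mathcal I}p_{il}^{G_{il}}(1-p_{il})^{1-G_{il}}$.
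- Given $\mathcal G$ and $\theta$, the edges inside $\mathcal U$ remain independent with probabilities $p_{ij}$.

Define $S=\sum_{i\in\mathcal U}\theta_i\xi_i$ and $T=\sum_{i\in\mathcal U}u_i\xi_i$.

**Lemma 10.** *Assume (4) holds with probability tending to one. Let $\mathcal B$ be the Bayes risk for estimating $\tau$ from $\mathcal G$ and*
$$Z_j^*=\tau+\frac bd\,(S+u_j\theta_jT)+\varepsilon_j',\qquad j\in\mathcal U\cap\mathcal O,\tag{5}$$
*where the $\varepsilon_j'$ are independent $N(0,4s^2)$. Then the worst-case risk of the procedure is at least $\nu^2\mathcal B-o(\omega^2)$, uniformly over procedures.*

*Proof.* The outcomes are equivalent to
$$Y_j/\xi_j=\tau+\frac bd\,u_j(G\xi)_j+\varepsilon_j/\xi_j,\qquad j\in\mathcal O.$$
The variables $\varepsilon_j'=\varepsilon_j/\xi_j$ are i.i.d. $N(0,4s^2)$ and independent of $(\mathcal G,\theta,G,\tau)$.

Subtract the $\mathcal G$-measurable contributions of the observed edges and of $p^0$. For $j\in\mathcal I\cap\mathcal O$, what remains is $\tau+\varepsilon_j'$. For $j\in\mathcal U\cap\mathcal O$, what remains is
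$$Z_j^*-\frac{2b}d\theta_j\xi_j+N_j,\qquad N_j=\frac bd\,u_j\sum_{i\in\mathcal U\setminus\{j\}}(G_{ij}-p_{ij})\xi_i.$$

Condition on $(\mathcal G,\theta,\tau)$, with $\theta$ satisfying the last bound in (4). We first show that $N$ is undetectable. Let $y$ be supported on $\mathcal U\cap\mathcal O$, with $\|y\|\le d/b$. The coefficient of $G_{ij}-p_{ij}$ in $\langle N,y\rangle$ has absolute value at most $b(|y_i|+|y_j|)/(2d)\le1$. For $|t|\le1$, we have $\mathbb Ee^{t(G_{ij}-p_{ij})}\le e^{p_{ij}t^2}$. Hence
$$\mathbb Ee^{\langle N,y\rangle}\le\exp\Big(\frac{b^2}{2d^2}\sum_jy_j^2\sum_{i\ne j}p_{ij}\Big)\le\exp\big(b^2\|y\|^2/d\big).$$

Since $\mathbb E\|N\|^2=O(n/d)=o(\sqrt n)$, the event $\mathcal A=\{\|N\|^2\le\sqrt n\}$ has probability $1-o(1)$. Let $\tilde N,\tilde N'$ be independent copies of $N$ conditioned on $\mathcal A$. The $\chi^2$ divergence of $\tilde N+\varepsilon'$ from $\varepsilon'$ equals
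$$\mathbb E\exp\Big(\frac{\langle\tilde N,\tilde N'\rangle}{4s^2}\Big)-1\le\frac1{\mathbb P(\mathcal A)}\exp\Big(\frac{b^2\sqrt n}{16s^4d}\Big)-1=o(1).$$
So deleting $N$ changes the law of the data by $o(1)$ in total variation.

The shifts $2b\theta_j\xi_j/d$ have total squared norm $O(n/d^2)=o(1)$. The shifts by $\tau$ on $\mathcal I\cap\mathcal O$ have total squared norm $O(k\omega^2)=o(1)$. Deleting these Gaussian mean shifts also costs $o(1)$. We are left with (5) and independent noise.

Finally, clipping $\hat\tau/\nu$ to $[-K\omega,K\omega]$ does not increase the loss and bounds it by $O(\omega^2)$. The total variation error therefore contributes $o(\omega^2)$. So does the event that the population violates (4) or lies outside $\mathcal P_n$. ∎

### C.3 Proof of the Lower Bounds in Theorems 1 and 2(a)

It suffices to prove Theorem 2(a). Suppose first that $k>k_*$, so that the interference term in the bound is $o(1)$. Fix the complete graph and use (3) with $\mathcal O=[n]$ and $b=0$. The variables $Y_j/\xi_j$ are then independent $N(\tau,4s^2)$ given $\tau$. Lemma 9 at scale $n^{-1/2}$ gives the bound $(1-o(1))4\sigma^2/n$.

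Now let $k\le k_*$. Fix a set $H$ of $h=\lceil\sqrt{nd}\rceil$ hubs, and put
$$m=(1+\gamma)d/h=(1+o(1))\sqrt\rho.$$
Let $u_j=1_{j\notin H}$ and $p^0_{ij}=1_{i,j\in H}$, and let $\theta_i=0$ outside $H$. For $i\in H$, draw
$$\theta_i\sim\mathrm{Beta}\big(m\sqrt k,\,(1-m)\sqrt k\big),$$
interpreted as $\mathrm{Ber}(m)$ when $k=0$. Let $\tau$ be uniform on $[-K\omega,K\omega]$.

The hubs form a clique, so their degrees are at least $d$ for large $n$. Every other degree is marginally $\mathrm{Bin}(h,m)$, with mean $(1+\gamma)d$. Chernoff bounds for these degrees and for $\sum_i\theta_i$ give (4).

Grant extra interviews until exactly $k$ non-hubs have been interviewed. In (5), $\theta_j=0$ for $j\in\mathcal O$, so the mean of the $Z_j^*$ is sufficient. After subtracting a $\mathcal G$-measurable quantity, this mean equals $\tau+\zeta$, where $\zeta$ is conditionally centered and
$$\operatorname{Var}(\zeta\mid\mathcal G)=\frac{4s^2}{\nu n-k}+\frac{b^2}{4d^2}\,V,\qquad V=\sum_{i\in\mathcal U\cap H}\operatorname{Var}(\theta_i\mid\mathcal G).$$

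We claim that, whatever the survey,
$$V=(1+o_p(1))\frac{hm(1-m)}{(1+\sqrt k)^2}.\tag{6}$$
For $k=0$ this is exact. For $k\ge1$, each posterior is a Beta law with parameter sum $k+\sqrt k$. For such a law, the variance equals $\mathbb E[\theta(1-\theta)]/(k+\sqrt k)$. Hence
$$V=\frac1{k+\sqrt k}\,\mathbb E\Big[\sum_{i\in\mathcal U\cap H}\theta_i(1-\theta_i)\,\Big|\,\mathcal G\Big].$$
The corresponding sum over all of $H$ has mean
$$\mu=hm(1-m)\frac{\sqrt k}{1+\sqrt k}\asymp d$$
and variance at most $\mu/4$. Removing the interviewed hubs changes it by at most $k/4=o(d)$. So the sum over $\mathcal U\cap H$, divided by $\mu$, tends to one in $L^1$. The same holds for its conditional expectation, which proves (6).

Given $\mathcal G$, the variable $S$ is a sum of independent bounded terms, so its fourth central moment is $O(V^2+V)$. By (6), $\mathbb E[\zeta^4\mid\mathcal G]=O(\omega^4)$ with probability tending to one. Apply Lemma 9 conditionally, then Lemma 10, and let $K\to\infty$ after $n\to\infty$. This gives
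$$\mathfrak R_n(k)\ge(1-o(1))\left\{\frac{4\sigma^2}n+\frac{\nu(1-m)\Delta^2}{4d(1+\sqrt k)^2}\right\}.$$
Since $\nu(1-m)=(1+o(1))(1-\sqrt\rho)^2$, the proof is complete. ∎

### C.4 Proof of Theorem 2(b)

Here $k\le k_*$ for large $n$. Put $\eta=\{\kappa(1-\rho_0)\}^{-1/3}$, and take $\kappa$ large enough that $\eta<1/12$. Let
$$u_j=(-1)^j,\qquad p^0_{ij}=(1+\gamma)\rho,\qquad\theta_i=\eta\rho(1-\rho)\,g_i,\qquad\tau=K\omega g_0.$$
The variables $g_0,\dots,g_n$ are independent with density $\frac{15}{16}(1-g^2)^2$ on $[-1,1]$, whose Fisher information is $10$.

Uniformly in $j$, we have $\sum_{i\ne j}p_{ij}=(1+\gamma)d+O_p(\rho\sqrt n+1)$. Chernoff bounds then give (4) with $\mathcal O=[n]$, including the degree restriction in the theorem. Grant extra interviews until $|\mathcal I|=k$, and write $n'=n-k$.

For $i\in\mathcal U$, let $\psi_i$ be the derivative of the log posterior density of $\theta_i$ given $\mathcal G$. It is the prior score plus
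$$\sum_{l\in\mathcal I}\frac{u_l(G_{il}-p_{il})}{p_{il}(1-p_{il})}.$$
Take this sum in interview order, stopping just before $i$ itself is interviewed if that happens. Given $\theta$ and the seed, it is a martingale. Also $p_{il}(1-p_{il})\ge(1-2\eta-o(1))\rho(1-\rho)$. So for large $n$,
$$\mathbb E[\psi_i^2;\,i\in\mathcal U]\le\frac k{\rho(1-\rho)}\Big\{10\eta+\frac1{1-2\eta}+o(1)\Big\}\le\Phi:=\frac k{(1-12\eta)\rho(1-\rho)}.$$

Fix $t\in[0,2/3]$. Given $\mathcal G$, consider the directional derivative
$$\partial=\partial_\tau-\frac{4dt}{bn'}\sum_{i\in\mathcal U}\xi_i\,\partial_{\theta_i}.$$
Applied to the mean of $Z_j^*$, it gives $1-t-4tu_j\xi_jT/n'$. The squares of these quantities sum to
$$n'(1-t)^2-\frac{4t(2-3t)T^2}{n'}\le n'(1-t)^2.$$
Note that this bound holds for every assignment.

Let $\Lambda$ be $\partial$ applied to the log joint density of $(\tau,\theta_{\mathcal U},Z^*)$ given $\mathcal G$. The scores of $\tau$, of the $\theta_i$ and of the Gaussian errors are conditionally independent and centered. Therefore
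$$\mathbb E\Lambda^2\le\frac{10}{K^2\omega^2}+\frac{(1-t)^2}{A_0}+\frac{t^2}{B_0},\qquad A_0=\frac{4s^2}{n'},\qquad B_0=\frac{b^2n'^2}{4d^2n\Phi}.$$
The density vanishes on the boundary of the parameter box. Integration by parts thus gives $\mathbb E[(\hat\tau-\tau)\Lambda]=1$ for every bounded estimator $\hat\tau$. By Cauchy–Schwarz, $\mathcal B\ge1/\mathbb E\Lambda^2$.

We have
$$nA_0\to4\sigma^2,\qquad nB_0\to\frac{(1-12\eta)(1-\rho_0)\Delta^2}{4\kappa}.$$
For large $\kappa$, the choice $t=B_0/(A_0+B_0)$ is at most $2/3$. It makes the last two terms in the bound on $\mathbb E\Lambda^2$ sum to $1/(A_0+B_0)$. Apply Lemma 10, and let $n\to\infty$ and then $K\to\infty$. ∎

### C.5 Proof of Proposition 3

Join $d$ hubs to every other unit, and include no further edges. Let $\mathcal O$ be the set of non-hubs, so that $\nu=1-\rho$. All units in $\mathcal O$ share one exposure $R$, with mean $1/2$ and variance $1/(4d)$.

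Let $f_j=0$ for the hubs. For $j\in\mathcal O$, let
$$f_j(w,x)=\varepsilon_j+\big(w-\tfrac12\big)\big\{\tau+\chi\Delta\nu^{-1/2}\big(x-\tfrac12\big)\big\}.$$
Here $\varepsilon_j$ is as in Section C.2, $\chi$ is an independent random sign, and $\tau$ is uniform on $[-K\omega,K\omega]$ with $\omega^2=1/n+1/d$. This population lies in $\mathcal P_n$ with probability tending to one, and clipping handles the exceptional event as before.

Given $W$, the mean of $Y_j/\xi_j$ over $\mathcal O$ is sufficient. It equals $\tau+\zeta$, where $\zeta$ is centered with variance
$$\frac{4s^2}{\nu n}+\frac{\Delta^2(R-1/2)^2}{\nu}.$$
Apply Lemma 9 on the event $|R-1/2|\le K'/\sqrt d$. Since $\mathbb E(R-1/2)^4=O(d^{-2})$, this event carries all but a fraction $O(K'^{-2})$ of the variance of $R$. Multiply by $\nu^2$, and let $n$, $K$ and $K'$ tend to infinity in that order. ∎
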